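# Censored Linear Quantile Models Can Be Learned in Polynomial Time without Initial or Regularity Conditions

Claude

*Autonomous unpublished manuscript*

## Abstract

Powell's estimator for censored quantile regression solves a non-convex problem. The usual substitutes rely on a preliminary estimate of who is censored, or on a quantile level at which nobody is. They also need density, moment and rank conditions.

This paper shows that linearity of the latent conditional quantiles is enough for polynomial-time estimation. The censoring point is known, and error is measured on the probability scale and averaged over the regressors. If the latent quantiles above level $\tau$ are linear in $d$ regressors, the $\tau$th conditional quantile of the observed outcome can be estimated to error $\epsilon$ from $\tilde O(d^4/\epsilon^3)$ independent observations. The bound is uniform over all regressor distributions and coefficient processes. If all quantiles are linear, $\tilde O(d^7/\epsilon^3)$ observations give coefficients whose fitted quantiles have this accuracy at every level.

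Polynomial bounds persist with a continuous endogenous regressor, provided that the first-stage quantiles are linear and the outcome distribution is Lipschitz in the logit of the control variable. Finally, no efficient statistical query algorithm can find an informative subsample in every linear quantile model from the censoring indicators alone.

**Key words:** Censored quantile regression, heteroskedasticity, control function, distribution-free estimation, computational complexity

**JEL code:** C13, C14, C24, C36, C63

## 1 Introduction

The linear quantile model $Y^*=W'\theta(U)$, which goes back to Koenker and Bassett (1978), lets the effect of a regressor vary with an individual's unobserved rank $U$. When only $Y=\max\{Y^*,0\}$ is observed, Powell (1984, 1986) showed how to estimate $\theta(\tau)$ without specifying the error distribution or the form of heteroskedasticity. His objective function is not convex. It can be minimized by mixed-integer programming (Zhu, 2018), but with no polynomial bound on the running time.

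Two approaches replace this problem by convex ones. The first begins by selecting observations whose conditional quantile is positive. Buchinsky and Hahn (1998) and Khan and Powell (2001) select with nonparametric or maximum score estimators, whose statistical or computational cost grows quickly with the dimension. Chernozhukov and Hong (2002) and Chernozhukov, Fernández-Val and Kowalski (2015) select with a parametric binary model, and must restrict how badly it is misspecified.

The second approach starts from an uncensored quantile and moves through the levels, using each fit to select observations for the next (Chen, 2018). Related recursions for random censoring appear in Portnoy (2003), Peng and Huang (2008) and He, Pan, Tan and Zhou (2022).

Wang (2026) combines the sequential approach with a control function, seeking a tractable method that tolerates censoring, endogeneity and heteroskedasticity together. That analysis imposes an *initial condition*: some conditional quantile of $Y^*$ is positive almost surely. The condition fails in a Tobit model with normal regressors, and it fails if an observable group never buys the good. The analysis also requires densities bounded above and below, coefficients that are smooth in $\tau$, and eigenvalue bounds at every level visited. This leaves open whether tractability comes from these conditions or from the model itself.

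Results in learning theory suggest that distributional conditions might be unavoidable. Diakonikolas, Park and Tzamos (2021) recover a censored linear median in polynomial time, but they need most outcomes to be noiseless and every halfspace through the origin to carry regressor mass. Without such conditions on the regressors, Diakonikolas, Kane, Ren and Sun (2022) prove superpolynomial statistical query lower bounds. Their noise model leaves the upper quantiles unrestricted.

This paper shows that the linear quantile model needs none of these conditions. Accuracy is measured by the average distance between $\tau$ and the conditional rank of the fitted value.

- **Main result.** If the latent quantiles above $\tau$ are linear, a polynomial-time estimator has error of order $(d^4/n)^{1/3}$, up to logarithms. The regressors may be discrete, collinear or without moments. The outcome may have atoms, and the coefficients may jump or be arbitrarily large. Any fraction of the population may be censored at every level.
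- **Coefficients and endogeneity.** When all quantiles are linear, we obtain a coefficient process and the conditional distribution function. The result extends to a triangular system with linear first-stage quantiles and Lipschitz dependence on the control variable.
- **A lower bound.** In the statistical query model, selecting a subsample from the censoring indicators alone requires superpolynomial effort in the worst case.

To our knowledge, no uniform polynomial-time guarantee of this kind was available for the model, even without censoring. We do not claim that the exponents are optimal.

Several tools are borrowed. The regressors are rescaled by the transformation of Forster (2002), in the form given by Diakonikolas, Kane and Tzamos (2021). Predicting on one region at a time follows Blum, Frieze, Kannan and Vempala (1998) and Diakonikolas, Gouleakis and Tzamos (2019). Moving individuals between levels, with squared error as the measure of progress, draws on martingale boosting (Long and Servedio, 2005) and multicalibration (Hébert-Johnson, Kim, Reingold and Rothblum, 2018).

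The new ingredient is Lemma 1. Two quantile regressions at neighboring levels either reveal a group whose censoring probability has been underestimated, or are accurate on average where their fitted values are far apart.

Section 2 presents the model and the estimator, and Section 3 states its properties. Section 4 treats endogeneity, Section 5 gives the lower bound, and Section 6 concludes. Proofs are in the Appendix.

## 2 Identification and Estimation

**Notations.** Write $a^+=\max\{a,0\}$ and $a^-=\max\{-a,0\}$, and let $|\cdot|$ be the Euclidean norm. The letter $C$ denotes sufficiently large absolute constants, and $\tilde O$ hides logarithmic factors. The accuracy $\epsilon$ and the failure probability $\delta$ lie in $(0,1/2]$, and $\lambda=\log(d/(\epsilon\delta))$.

The statistical guarantees hold for arbitrary real data. *Polynomial time* refers to rational inputs and means time polynomial in their total bit length. Algorithms may toss coins with rational probabilities. No sample size depends on the bit length.

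### 2.1 Model and identification

We observe independent copies of $(W,Y)$, where
$$Y=\max\{Y^*,0\}$$
and $W\in\mathbb R^d$ includes a constant. A censoring point that varies across individuals and is always observed can be subtracted from $Y$ and included in $W$.

**Assumption 1 (Linear quantiles on $\mathcal U$).** *For each $u\in\mathcal U$ there is $\theta(u)\in\mathbb R^d$ such that*
$$P(Y^*<W'\theta(u)\mid W)\le u\le P(Y^*\le W'\theta(u)\mid W)\quad\text{a.s.}$$

**Example 1.** Let $Y^*=W'\beta+(W'\gamma)\varepsilon$, where $W'\gamma\ge0$ and $\varepsilon$ is independent of $W$. Assumption 1 holds on $(0,1)$ for all distributions of $W$ and $\varepsilon$.

**Example 2.** Let $Y^*=W'\theta(U)$ be a latent budget share, where $U$ is uniform and independent of $W$, and $W'\theta(u)$ is nondecreasing in $u$. Assumption 1 holds on $(0,1)$. Households with $W'\theta(u)\le0$ for all $u$ never purchase, so their presence rules out the initial condition.

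Assumption 1 need not identify $\theta(\tau)$. It does imply that $(W'\theta(\tau))^+$ is a conditional $\tau$th quantile of $Y$, and we take such a quantile as the target. Let $F(y|w)=P(Y\le y\mid W=w)$, and let $p(w)=F(0|w)$ be the censoring probability. The *rank error* of a prediction $t\ge0$ and the *risk* of a prediction rule $\hat t$ are
$$e_\tau(w,t)=\max\{F(t-|w)-\tau,\ \tau-F(t|w),\ 0\},\qquad \mathcal R_\tau(\hat t)=E\,e_\tau(W,\hat t(W)).$$
The expectation is over a new $W$ and any coins used by the rule.

The rank error vanishes exactly at the conditional $\tau$th quantiles of $Y$. It equals $|F(t|w)-\tau|$ at continuity points, and it is 1-Lipschitz in $\tau$. Since it has no units, it can be bounded without restricting the scale of the data.

The estimator is motivated by the inequality $(u-p(W))\,W'\theta(u)\ge0$. Write $c=1\{Y=0\}$, and consider a subpopulation, defined by its regressors, in which $E[(c-u)W]=0$. Multiplying by $\theta(u)$ shows that $p(W)=u$ wherever $W'\theta(u)\ne0$. This suggests sorting individuals by censoring probability until no further differences can be detected.

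In a finite sample, this argument says nothing about individuals whose index is very small, and they may be the majority. We therefore use the uncensored outcomes to locate individuals for whom a conclusion is reliable.

### 2.2 Estimation

Fix the target $\tau\in(0,1)$. Each individual carries a *level* $\ell\in[\tau,1)$, which is a provisional estimate of $\max\{p(w),\tau\}$. Levels lie on the grid $\tau,\tau+h,\tau+2h,\dots$, where $h\le 1$ is the *resolution*. The active individuals at a given level form a *cell*.

The estimator is a list of instructions, each addressed to one cell:

- $\mathrm{Raise}(\phi)$ moves a member to $\ell+h$ with probability $\phi(w)$.
- $\mathrm{Lower}(\psi)$ moves a member to $\ell-h$ with probability $\psi(w)$.
- $\mathrm{Settle}(\psi,\tilde t)$, with probability $\psi(w)$, makes a member inactive and gives it the prediction $\tilde t(w)$.

All coins are independent. Training observations and new points follow the instructions in the same way, using only their regressors.

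We use the following result of Diakonikolas, Kane and Tzamos (2021). See Diakonikolas, Tzamos and Kane (2023) for real inputs.

**Fact 1 (Forster decomposition).** *For any finite multiset of nonzero points in $\mathbb R^d$, there are a nonzero subspace $H$ and an invertible linear map $A:H\to H$ with two properties. At least a fraction $\dim(H)/d$ of the points lie in $H$. For every unit $a\in H$, the average of $(a'Aw)^2/|Aw|^2$ over those points is at least $1/(2\dim H)$. Such a pair can be computed in polynomial time.*

**Estimation Algorithm**

*Step 1. An instruction for one cell*

The input is $2m$ observations from a cell at level $\ell$. Let $\mathbb P_m$ denote the average over the second half, and put
$$\Gamma=16d,\qquad \zeta=\frac{h}{160\,\Gamma}.$$
If $\ell>1-10h$, set $\psi=1$, let $t$ be one plus the largest outcome in the second half, and go to Step 1.5.

Step 1.1: Apply Fact 1 to the regressors in the first half. For $w\in H$, let $s(w)$ be the power of two with $1/2<s(w)|Aw|\le1$, and put $x=s(w)Aw$. For $w\notin H$, put $s(w)=1$ and $x=0$. Let $y=s(W)Y$.

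Step 1.2: For $u_1=\ell+5h$ and $u_2=\ell+9h$, minimize over $b\in H$
$$S_{u_j}(b)=\mathbb P_m\big[c\,x'b+(1-c)(x'b-y)^+-u_j\,x'b\big].$$
This linear program is quantile regression with the censored outcomes moved to $-\infty$, a device related to Portnoy's (2003) redistribution of mass. Let $b_j$ be a minimizer or, if there is none, a direction in which $S_{u_j}\to-\infty$.

Step 1.3: Consider $\phi=\min\{1,(x'b_j)^-/r\}$ for $j=1,2$ and $r>0$. If some such $\phi$ has $\mathbb P_m[\phi\,(c-\ell-h)]>2\zeta$, return $\mathrm{Raise}(\phi)$. The statistic is piecewise linear in $1/r$, so it suffices to try the positive sample values of $(x'b_j)^-$.

Step 1.4: Put $T_j=(x'b_j)^+$ and $t=(T_1+T_2)/(2s(w))$. If $b_1\neq b_2$, let $r_0$ be the power of two in $[\,|b_2-b_1|,\,2|b_2-b_1|\,)$ and set $\psi=(T_2-T_1)^+/r_0$. If $b_1=b_2$, set $\psi=1\{T_1>0\}$.

Step 1.5: If $\ell=\tau$, return $\mathrm{Settle}(\psi,t)$. If $\ell>\tau$ and $\mathbb P_m[\psi\,(\ell-h-c)]>2\zeta$, return $\mathrm{Lower}(\psi)$. Otherwise return $\mathrm{Settle}(\psi,0)$.

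*Step 2. Sorting the population*

Carry out *sweeps* $i=0,\dots,\lceil\log_2(2/\epsilon)\rceil-1$. In sweep $i$, let $\mu=2^{-i}$, let $2^{-J}$ be the largest power of two not exceeding $\epsilon2^{i/2}/300$, and let $k=324(J+1)$.

Step 2.1: A sweep consists of *passes* at resolutions $h=1,\frac12,\dots,2^{-J}$. Everyone without a final prediction enters the first pass at level $\tau$. Those who settle in one pass enter the next at the level where they settled. Predictions made in the last pass are final.

Step 2.2: A pass consists of $\lceil Cdk^2\rceil$ *rounds*. Let $m=\lceil Cd^3h^{-2}\lambda\rceil$. Each round takes $4mk/(\mu h)$ fresh observations and runs them through all earlier instructions. It applies Step 1 to the first $2m$ observations in every cell that has that many. The resulting instructions are executed simultaneously.

Step 2.3: An individual who moves a distance $kh$ from its entry level during a pass is dropped until the next sweep. So is anyone still active when the pass ends.

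Step 2.4: After the last sweep, anyone without a final prediction receives the prediction zero.

## 3 Finite-Sample Properties

Define the discrepancy of a level by
$$\chi(w,\ell)=\begin{cases}|p(w)-\ell|,&\ell>\tau,\\ (p(w)-\tau)^+,&\ell=\tau.\end{cases}$$
The next result shows that every instruction makes progress.

**Lemma 1.** *Suppose Step 1 receives independent draws from a distribution satisfying Assumption 1 on $(\tau,1)$, and $m\ge Cd^3h^{-2}\log(2d/(h\delta'))$, where $\delta'\in(0,1/2]$. With probability at least $1-\delta'$, the instruction it returns has the corresponding property below, with expectations taken under that distribution.*

(a) *For $\mathrm{Raise}(\phi)$: $E[\phi\,(p-\ell-h)]\ge\zeta$.*

(b) *For $\mathrm{Lower}(\psi)$: $E[\psi\,(\ell-h-p)]\ge\zeta$.*

(c) *For $\mathrm{Settle}(\psi,\tilde t)$: $E\psi\ge1/(25\Gamma)$, and both $E[\psi\,\chi(W,\ell)]$ and $E[\psi\,e_\tau(W,\tilde t)]$ are at most $40h\,E\psi$.*

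The lemma does not require the members of a cell to have been sorted correctly. It needs only that they were chosen by their regressors. For this reason no correct starting point is required.

**Theorem 1.** *Let Assumption 1 hold on $(\tau,1)$.*

(i) *The algorithm uses at most $Cd^4\epsilon^{-3}\lambda^4$ observations. With probability at least $1-\delta$, the randomized rule $\hat t$ that it returns satisfies $\mathcal R_\tau(\hat t)\le\epsilon$. The rule is computed and evaluated in polynomial time.*

(ii) *If also $p(W)\le\tau$ almost surely, each round may use only $4mk/\mu$ observations. The same conclusion then holds with at most $Cd^4\epsilon^{-2}\lambda^5$ observations.*

The constants do not depend on $\tau$, on the distribution of $W$ or on $\theta(\cdot)$. Part (ii) gives the $n^{-1/2}$ rate of a sample quantile, up to logarithms, when censoring does not bind at the target level.

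Applied work usually reports coefficients. Further linear programs convert the rules of Theorem 1 into them.

**Theorem 2.** *Let Assumption 1 hold on $(0,1)$. A polynomial-time estimator using at most $Cd^7\epsilon^{-3}\lambda^{10}$ observations returns a step function $\hat\theta:(0,1)\to\mathbb R^d$ such that, with probability at least $1-\delta$,*
$$\sup_{\tau\in(0,1)}E\,e_\tau\big(W,(W'\hat\theta(\tau))^+\big)\le\epsilon .$$
*On the same event, $\hat F(y|w)=\int_0^1 1\{(w'\hat\theta(u))^+\le y\}\,du$ satisfies*
$$E\sup_y|\hat F(y|W)-F(y|W)|^2\le2\epsilon .$$

The estimator $\hat F$ is the rearrangement of Chernozhukov, Fernández-Val and Galichon (2010). Its value at zero estimates the censoring probability with no binary choice model.

**Remark 1.** Regularity conditions enter only when rank error is translated into coefficient error, and only at the level of interest. Write $q=W'\theta(\tau)$. Suppose that, for some $K\ge1$:

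- the conditional density of $Y^*$ is at least $1/K$ within distance $1/K$ of $q$;
- $P(q>1/K,\ |W'a|>1/K)\ge1/K$ for every unit $a$.

On $\{q>1/K\}$, the rank error of $(W'b)^+$ is at least $K^{-1}\min\{|W'b-q|,1/K\}$. Its risk is therefore at least $K^{-3}\min\{|b-\theta(\tau)|,1\}$. Theorem 2 then gives $|\hat\theta(\tau)-\theta(\tau)|\le K^3\epsilon$ whenever $\epsilon<K^{-3}$.

## 4 Extension: An Endogenous Regressor

Now observe independent copies of $(Y,W,R,Z)$, where $R$ is endogenous and $Z$ contains the exogenous regressors and the instruments. The vector $W$ is a function of $(R,Z)$ with values in a set $\mathcal W$. Both $W$ and $Z$ contain a constant and have dimension at most $d$. The control variable is $V=F_{R|Z}(R|Z)$.

**Assumption 2.**

(i) (First stage) *The distribution of $R$ given $Z$ is continuous, and its quantiles are linear in $Z$ at every level.*

(ii) (Control function) *The law of $Y^*$ given $(R,Z)$ is $\mathcal L(W,V)$, where $w'\theta(u,v)$ is a $u$th quantile of $\mathcal L(w,v)$ for all $w\in\mathcal W$ and $u,v\in(0,1)$.*

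(iii) (Continuity) *For a known $\Lambda\ge1$ and all $w,v,v'$, the total variation distance between $\mathcal L(w,v)$ and $\mathcal L(w,v')$ is at most $\Lambda|\operatorname{logit}v-\operatorname{logit}v'|$.*

Wang's (2026) outcome equation $X'\beta(U)+R\alpha(U)+m(V,U)$ is the case of part (ii) in which only the intercept depends on $v$. Part (iii) holds, for example, for
$$Y^*=W'\beta+\rho\,\Phi^{-1}(V)+(W'\gamma)\Phi^{-1}(U)$$
when $W'\gamma$ is bounded below by a positive constant. Part (i) allows a heteroskedastic first stage with an unknown error distribution. It does not cover nonparametric location and scale functions.

**Theorem 3.** *Let Assumption 2 hold. A polynomial-time estimator, using a number of observations polynomial in $d$, $\Lambda$ and $1/\epsilon$, returns a step function $\hat\theta(\tau,v)$ with*
$$\mathbb E\sup_{\tau\in(0,1)}E\,e_\tau\big((R,Z),(W'\hat\theta(\tau,V))^+\big)\le\epsilon .$$
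*Here the rank error refers to the distribution of $Y$ given $(R,Z)$, and $\mathbb E$ averages over the sample and the coins.*

Instrument relevance is needed only to recover the coefficients. If the conditions of Remark 1 hold given $V=v$ for each $v$ in a set $\mathcal V$, then
$$\mathbb E\int_{\mathcal V}\min\{|\hat\theta(\tau,v)-\theta(\tau,v)|,1\}\,dv\le K^3\epsilon .$$

## 5 Selection from the Censoring Indicators Alone

Wang (2026) argues that selection by a parametric binary model can fail under heteroskedasticity. One might hope to repair it with a more flexible classifier. We show that this is impossible in the worst case for a broad, though restricted, class of efficient methods.

A *statistical query algorithm* with tolerance $\eta$ (Kearns, 1998) adaptively chooses functions with values in $[-1,1]$. For each it receives some number within $\eta$ of the expectation, and it has no other access to the data. Here the functions may depend only on $(W,c)$.

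**Theorem 4.** *Let $N\ge8$ be a multiple of four, $d=\binom{N+2}{2}$ and $\eta=2^{1-\sqrt N/2}$. There is a finite family of models as in Example 1, each with $P(p(W)=0)\ge1/N$, that has the following property. Consider any randomized algorithm making at most $Q$ queries of tolerance $\eta$ about $(W,c)$. For some model in the family and some valid answers, the probability that it returns a set $\mathcal D$ with*
$$P(W\in\mathcal D)>2\eta\quad\text{and}\quad P(Y=0\mid W\in\mathcal D)\le1/4$$
*is at most $(Q+1)2^{2\sqrt N-N/4}$.*

In these models a fraction at least $1/N$ of the population is never censored. Yet polynomially many queries of inverse-polynomial tolerance cannot find a non-negligible group with a low censoring rate. Theorem 2, which also uses the positive outcomes, estimates $p$ in the same models in polynomial time.

## 6 Conclusion

When accuracy is measured by average rank error, linearity of the upper latent quantiles is enough to make censored quantile regression tractable. No uncensored starting level is needed, and neither are density, moment, rank or smoothness conditions. With linear quantiles in both equations and continuity in the control variable, the conclusion extends to an endogenous regressor.

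The algorithm was designed for its worst-case guarantee, and its constants are too large for direct use. We leave open whether $\epsilon^{-3}$ can be reduced to $\epsilon^{-2}$ in polynomial time, whether the dependence on $d$ can be made linear, and whether unobserved censoring points can be allowed.

# Appendix

## A.1 Proofs

We use the relative Vapnik–Chervonenkis inequality (Boucheron, Bousquet and Lugosi, 2005, Theorem 5.1, combined with Sauer's lemma). Take $m\ge2$ independent observations and a class of sets of VC dimension at most $d_0\ge1$. With probability at least $1-\delta'$, every set $\mathcal S$ in the class satisfies
$$|\mathbb P_m\mathcal S-P\mathcal S|\le\sqrt{\beta\,P\mathcal S}+\beta,\qquad \beta=C\,\frac{d_0\log m+\log(1/\delta')}{m}.\tag{A.1}$$
In particular $P\mathcal S\ge\frac12\mathbb P_m\mathcal S-\beta$, and $P\mathcal S\le3\beta$ if $\mathbb P_m\mathcal S=0$.

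### Proof of Lemma 1

Parts 1–5 treat the case $\ell\le1-10h$. The other case is treated in Part 6.

*Part 1. Sampling errors.* As $H$, $A$, $a$ and $r$ vary, the sets $\{w\in H:(a'Aw)^2>r|Aw|^2\}$ are each defined by two quadratic inequalities. Their VC dimension is therefore $O(d^2)$. Apply (A.1) to the first half of the sample, where $\beta\le1/(8d)$, and integrate over $r\in(0,1)$. By Fact 1, for every unit $a\in H$,
$$E\Big[1\{W\in H\}\frac{(a'AW)^2}{|AW|^2}\Big]\ge\frac1{4d}-\frac1{8d}=\frac1{8d}.$$
Define $\|a\|=E|x'a|$. On $H$ we have $|x'a|\ge|a'Aw|/(2|Aw|)$, so
$$|a|\le\Gamma\|a\|\qquad\text{for all }a\in H.\tag{A.2}$$

Now condition on the first half. For $b,\vartheta\in H$, let $g_{b,\vartheta}$ be the indicator of
$$\{c=1\}\cup\{y<x'b\}\cup\{y=x'b<x'\vartheta\}.$$
Consider the following functions:

- $(g_{b,\vartheta}-u)\,x'(b-\vartheta)/D$, for $u\in[0,1]$ and positive $D\ge|b-\vartheta|$;
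- $|x'a|$, for unit $a$;
- $\phi\,(c-\ell-h)$, for all $\phi$ of the form in Step 1.3;
- when $\ell>\tau$, $\psi\,(\ell-h-c)$, for all $\psi$ of the forms in Step 1.4.

All are bounded by one in absolute value. Their level sets are Boolean combinations of a bounded number of halfspaces in $(x,y)$, so they form a class of VC dimension $O(d)$. Integrating (A.1) over the level sets gives
$$|\mathbb P_mf-Ef|\le\zeta\qquad\text{for all these }f.\tag{A.3}$$
By the choice of $m$, (A.2) and (A.3) hold together with probability at least $1-\delta'$. We work on this event.

*Part 2. The instruction Raise.* If Step 1.3 returns an instruction, (A.3) gives (a). Suppose from now on that it does not. Then
$$E\big[\min\{1,(x'b_j)^-/r\}(p-\ell-h)\big]\le3\zeta\qquad(j=1,2,\ r>0).\tag{A.4}$$

Both linear programs must have minimizers. Otherwise, for some $j$, the slope of $S_{u_j}$ at infinity along $a=b_j/|b_j|$ is negative:
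$$\mathbb P_m\big[(1-u_j)(x'a)^++(u_j-c)(x'a)^-\big]<0.$$
Both $1-u_j$ and $u_j-\ell-h$ are at least $h$. Hence
$$\mathbb P_m[(x'a)^-(c-\ell-h)]>h\,\mathbb P_m|x'a|\ge h(1/\Gamma-\zeta)>2\zeta,$$
and the test in Step 1.3 would have been met at $r=|b_j|$.

*Part 3. An optimality inequality.* Put $y^*=s(W)Y^*$. For $W\in H$, its conditional quantile $s(W)W'\theta(u)$ is linear in $x$. Write it as $x'\vartheta(u)$ with $\vartheta(u)\in H$. Pointwise statements below concern $W\in H$. Elsewhere $x=0$ and all integrands vanish.

Fix $j$, a level $u'\in[\ell+h,1)$ and a positive $D\ge|b_j-\vartheta(u')|$. Define
$$q=x'\vartheta(u'),\quad G=E[g_{b_j,\vartheta(u')}\mid W],\quad \nu=\min\{(x'b_j)^-,D\},\quad z=x'b_j-q+\nu.$$
By the definition of $g$,
$$P(y^*<T_j\mid W)\le G\le P(y^*\le T_j\mid W),\qquad G=p\ \text{ if }x'b_j\le0.\tag{A.5}$$
Since $q$ is a $u'$th quantile, it follows that $(G-u')(T_j-q)\ge0$.

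The variable $z$ always lies between $0$ and $T_j-q$. If $x'b_j\ge-D$, then $z=T_j-q$. If $x'b_j<-D$, then $T_j=0$, and $|x'b_j-q|\le D$ gives $0\le z\le-q$. Consequently
$$(G-u')(x'b_j-q)=|G-u'|\,|z|+(u'-p)\nu .$$

The directional derivative of $S_{u_j}$ at $b_j$ towards $\vartheta(u')$ is nonnegative. This means
$$\mathbb P_m[(g_{b_j,\vartheta(u')}-u_j)(x'b_j-q)]\le0.$$
By (A.3), $E[(G-u_j)(x'b_j-q)]\le\zeta D$. By (A.4) with $r=D$,
$$E[(u'-p)\nu]\ge(u'-\ell-h)E\nu-3\zeta D.$$
Combining these relations yields
$$E\big[|G-u'|\,|z|\big]+(u'-\ell-h)E\nu\ \le\ (u_j-u')\,E[x'b_j-q]+4\zeta D.\tag{A.6}$$

*Part 4. The gap between the fits controls their errors.* Let $u=\ell+7h$, so that $u_1=u-2h$ and $u_2=u+2h$. Put $\vartheta=\vartheta(u)$, $\vartheta_1=\vartheta(u-h)$ and $\vartheta_2=\vartheta(u+h)$. Quantiles are ordered, so $x'\vartheta_1\le x'\vartheta\le x'\vartheta_2$ almost surely. Define
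$$B=E[x'(b_2-b_1)],\qquad \sigma=E[x'(\vartheta_2-\vartheta_1)]=\|\vartheta_2-\vartheta\|+\|\vartheta-\vartheta_1\|,$$
$$M=\sigma+\|b_1-\vartheta\|+\|b_2-\vartheta\|.$$

Suppose that $M>0$, and take $D=\Gamma M$. By (A.2), $D$ bounds $|b_j-\vartheta|$, $|b_j-\vartheta_j|$ and $|b_2-b_1|$. Also $4\zeta D=hM/40$.

Apply (A.6) with $(j,u')=(1,u-h)$ and $(2,u+h)$. The left sides are nonnegative, so adding gives
$$\sigma\le B+M/20.\tag{A.7}$$

Next apply (A.6) with $u'=u$ for $j=1,2$, and call the resulting variables $G_j$, $\nu_j$ and $z_j$. Let
$$\mathcal E=\sum_jE\big[|G_j-u|\,|z_j|\big],\qquad \mathcal N=\sum_jE\nu_j.$$
Adding the two inequalities gives
$$\mathcal E/h+6\mathcal N\le2B+M/20.\tag{A.8}$$

If $|G_j-u|<h$, then (A.5) forces $T_j\in[x'\vartheta_1,x'\vartheta_2]$, and so $|z_j|\le x'(\vartheta_2-\vartheta_1)$. Therefore $\sum_jE|z_j|\le2\sigma+\mathcal E/h$. Since $x'(b_j-\vartheta)=z_j-\nu_j$, (A.7) and (A.8) give
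$$M\le3\sigma+\mathcal E/h+\mathcal N\le5B+M/5 .$$
Substituting back into (A.8),
$$M\le\tfrac{25}{4}B,\qquad \mathcal E\le3hB,\qquad \mathcal N\le B/2.\tag{A.9}$$

*Part 5. Accuracy of the fit.* In both cases of Step 1.4, $t>0$ wherever $\psi>0$. We show that
$$E\psi\ge\frac1{25\Gamma},\qquad E[\psi\,e_\ell(W,t)]\le19h\,E\psi.\tag{A.10}$$

Suppose first that $M>0$. Then $B>0$ by (A.9), so $b_1\ne b_2$. Let $\Delta=(T_2-T_1)^+$. We have
$$\Delta\ge x'(b_2-b_1)-\nu_1.$$
This is immediate when $x'b_1\ge-D$. Otherwise $\nu_1=D\ge|b_2-b_1|$ and the right side is nonpositive. Thus $E\Delta\ge B/2$. Since $r_0\le2\Gamma M\le25\Gamma B/2$, the first bound in (A.10) follows.

Where $\Delta>0$, let $\bar T=(T_1+T_2)/2$ and $q=x'\vartheta$. There are two cases.

- If $\bar T\ge q$, then $z_2=T_2-q\ge\Delta/2$. By (A.5), $e_u(W,t)\le|G_2-u|$.
- If $\bar T<q$, then $q>0$, so $x'b_1>-D$ and $|z_1|=q-T_1\ge\Delta/2$. By (A.5), $e_u(W,t)\le|G_1-u|$.

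Hence
$$E[\Delta\,e_u(W,t)]\le2\mathcal E\le6hB\le12h\,E\Delta.$$
Since $e_\ell\le e_u+7h$, the second bound in (A.10) follows.

Suppose next that $M=0$, so that $b_1=b_2=\vartheta$. We claim that $\vartheta\ne0$. Both objectives are differentiable at zero. If zero minimized both, subtracting their gradients would give $\mathbb P_mx=0$. But the coordinate of $A^{-1}x$ corresponding to the constant regressor equals $s(W)1\{W\in H\}$. Its sample mean is positive, because (A.2) and (A.3) show that some observation has $x\ne0$. This proves the claim.

Now (A.2) gives $P(x'\vartheta\ne0)\ge1/\Gamma$. Where $x'\vartheta<0$ we have $p\ge u$. Letting $r\to0$ in (A.4) therefore gives $6h\,P(x'\vartheta<0)\le3\zeta$. It follows that $E\psi=P(x'\vartheta>0)\ge1/(2\Gamma)$. On this set $t$ is an exact $u$th quantile, so $e_\ell(W,t)\le7h$. Again (A.10) holds.

*Part 6. The instructions Lower and Settle.* If $\ell>1-10h$, then with probability at least $1-\delta'$ the empirical distribution function of $Y$ is uniformly within $\zeta$ of the truth. In that case
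$$E\,e_\ell(W,t)\le1-\ell+P(Y>t)\le11h,$$
so (A.10) holds with $\psi=1$ and $t>0$. The statistic in Step 1.5 is also within $\zeta$ of its mean. The rest of the argument thus applies to every $\ell$.

Since $t>0$ wherever $\psi>0$, we have $p\le F(t-|W)$ there. Hence (A.10) implies
$$E[\psi\,(p-\ell)^+]\le19h\,E\psi.\tag{A.11}$$
For $\ell=\tau$, (A.10) and (A.11) prove (c).

Let $\ell>\tau$. If Lower is returned, the bound $\zeta$ on the sampling error gives (b). Otherwise
$$E[\psi\,(\ell-p)]\le hE\psi+3\zeta\le2h\,E\psi .$$
Since $|p-\ell|=2(p-\ell)^++(\ell-p)$, (A.11) gives $E[\psi\,|p-\ell|]\le40h\,E\psi$. Finally, $e_\tau(W,0)=(\tau-p)^+\le|p-\ell|$. This proves (c). ∎

### Proof of Theorem 1

*Part 1. A good event.* Condition on all earlier rounds. Membership of a cell depends only on $W$ and independent coins. The conditional law of $Y^*$ given $W$ is therefore unchanged in the cell, and Lemma 1 applies to it.

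Call the population probability of a group its *mass*. Levels stay in $[\tau,1)$, so each round has at most $1/h$ cells. By Chernoff's bound, a cell of mass at least $\mu h/k$ receives fewer than $2m$ observations with probability at most $e^{-m/2}$.

The number of cells over all rounds is polynomial in $d/\epsilon$. A union bound shows that, with probability at least $1-\delta$, every instruction satisfies Lemma 1 and every cell of mass at least $\mu h/k$ receives an instruction. We work on this event.

*Part 2. One pass.* Suppose that the individuals entering a sweep have mass at most $\mu$. Consider its pass at resolution $h$, and let $\ell_0$ denote the entry level. Then
$$E[\chi(W,\ell_0);\ \text{enters}]\le80h\mu.\tag{A.12}$$
For $h=1$ this is trivial. For later passes it follows by summing Lemma 1(c) over the preceding pass.

Let $\ell$ be an individual's last level in the pass, and define
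$$\Psi=E[(p-\ell_0)^2-(p-\ell)^2;\ \text{enters}].$$
An upward move from a level $\ell'$ reduces the squared error by at least $2h(p-\ell'-h)$. A downward move reduces it by at least $2h(\ell'-h-p)$. Let $\Pi$ be the sum, over all rounds of the pass, of the masses of the cells that receive Raise or Lower. By Lemma 1(a) and (b), $\Psi\ge2h\zeta\Pi$.

On the other hand,
$$(p-\ell_0)^2-(p-\ell)^2=2(\ell-\ell_0)(p-\ell_0)-(\ell-\ell_0)^2\le2kh\,\chi(W,\ell_0)-(\ell-\ell_0)^2.$$
Here we used $|\ell-\ell_0|\le kh$, and $\ell\ge\ell_0$ when $\ell_0=\tau$. Let $\pi_0$ be the mass dropped for moving a distance $kh$. With (A.12),
$$0\le2h\zeta\Pi\le\Psi\le160kh^2\mu-k^2h^2\pi_0 .$$
Hence $\pi_0\le160\mu/k$ and $\Pi=O(dk\mu)$.

Each Settle instruction removes at least a fraction $1/(25\Gamma)$ of its cell. The masses of the cells that receive one therefore sum to at most $25\Gamma\mu$. So the masses of all instructed cells sum to $O(dk\mu)$.

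There are $\lceil Cdk^2\rceil$ rounds, so in some round the instructed cells have total mass at most $\mu/k$. The other cells in that round have total mass at most $(1/h)(\mu h/k)=\mu/k$. Active mass never increases during a pass. The pass therefore drops a mass of at most $162\mu/k$ in all.

*Part 3. The sweeps.* Over its $J+1$ passes, a sweep drops a mass of at most $162(J+1)\mu/k=\mu/2$. By induction, the mass entering sweep $i$ is at most $2^{-i}$, as Part 2 assumed.

By Lemma 1(c), the final predictions of sweep $i$ contribute at most $40\cdot2^{-J}2^{-i}$ to the risk. The mass left after the last sweep is at most $\epsilon/2$. Therefore
$$\mathcal R_\tau(\hat t)\le\frac{40\epsilon}{300}\sum_{i\ge0}2^{-i/2}+\frac\epsilon2\le\epsilon .$$

*Part 4. Cost.* Since $k=O(\lambda)$, a pass uses $O(d^4\lambda^4\mu^{-1}h^{-3})$ observations. Sweep $i$ thus uses $O(d^4\lambda^4\epsilon^{-3}2^{-i/2})$. Summing over $i$ gives the bound in (i).

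Each instruction requires at most one application of Fact 1, two linear programs and a search over $2m$ values. These are applied to fresh, untransformed observations, so bit lengths do not grow from round to round. There are polynomially many instructions. This proves (i).

If $p\le\tau$ almost surely, Lemma 1(a) shows that Raise is never returned on the good event. There is then only one cell. With $4mk/\mu$ observations per round, it receives an instruction whenever its mass is at least $\mu/k$, which is all that Part 2 needs. Each of the $O(\lambda)$ sweeps now uses $O(d^4\lambda^4\epsilon^{-2})$ observations. This proves (ii). ∎

### Proof of Theorem 2

*Part 1. Construction.* Let $L=\lceil7/\epsilon\rceil$, and let $\tau_l=l/L$ for $1\le l<L$. Put
$$m_1=\lceil CdL\lambda\rceil,\qquad \epsilon_1=\frac{1}{8m_1(1+\log L)}.$$
Apply Theorem 1 at every $\tau_l$, on the same data, with accuracy $\epsilon_1$ and failure probability $\delta/(2L)$. This uses $O(d^7\epsilon^{-3}\lambda^{10})$ observations. Condition on the event that all the resulting rules $\hat t_l$ have risk at most $\epsilon_1$.

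Fix an index $j$. A *draw* consists of a fresh $W$, an independent uniform index $l$, and the value $t_l=\hat t_l(W)$. Say that $b$ *violates* the draw if
$$l>j\ \text{ and }\ (W'b)^+>t_l,\qquad\text{or}\qquad l<j\ \text{ and }\ (W'b)^+<t_l .$$
Since $t_l\ge0$, not violating a draw is either a linear inequality in $b$ or no restriction.

Form $\lceil\log_2(4L/\delta)\rceil$ independent groups of $m_1$ draws. By linear programming, find a vector that violates no draw in some group, and call it $\hat\theta(\tau_j)$. Use zero if there is none. The same draws serve for every $j$. Extend $\hat\theta$ to $(0,1)$ by using the nearest grid point.

*Part 2. Feasibility.* Define
$$\omega=\frac1{L-1}\sum_{l\ne j}\frac{\mathcal R_{\tau_l}(\hat t_l)}{|\tau_l-\tau_j|}\le4\epsilon_1(1+\log L)=\frac1{2m_1}.$$
Call a draw *bad* if $l\ne j$ and $e_{\tau_l}(W,t_l)\ge|\tau_l-\tau_j|$. By Markov's inequality, a draw is bad with probability at most $\omega$.

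Because $(W'\theta(\tau_j))^+$ is a $\tau_j$th quantile of $Y$, the vector $\theta(\tau_j)$ violates only bad draws. Each group is therefore feasible with probability at least $1/2$.

The violation sets have VC dimension $O(d)$. By (A.1) and a union bound, with probability at least $1-\delta/2$ every $j$ has a feasible group, and every $\hat\theta(\tau_j)$ violates a new draw with probability at most $1/L$.

*Part 3. Risk.* Put $T=(W'\hat\theta(\tau_j))^+$ and $e=e_{\tau_j}(W,T)$. Suppose that $e=F(T-|W)-\tau_j>0$. At least $Le/2-1$ indices satisfy $0<\tau_l-\tau_j\le e/2$. For each of them, either the draw is violated or $t_l\ge T$. In the latter case
$$e_{\tau_l}(W,t_l)\ge F(T-|W)-\tau_l\ge e/2\ge\tau_l-\tau_j,$$
so the draw is bad. The case $e=\tau_j-F(T|W)>0$ is the same, using the indices with $0<\tau_j-\tau_l\le e/2$.

Taking expectations,
$$L\,Ee/2-1\le(L-1)(1/L+\omega)\le2.$$
Thus $Ee\le6/L$. Every $\tau$ is within $1/L$ of the grid, so the risk is at most $7/L\le\epsilon$ at all levels.

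*Part 4. The distribution function.* Fix $(w,y)$, and write $T_u=(w'\hat\theta(u))^+$ and $a=|\hat F(y|w)-F(y|w)|$.

If $\hat F<F$, the levels $u<F(y|w)$ with $T_u>y$ have Lebesgue measure at least $a$. If $\hat F>F$, so do the levels $u>F(y|w)$ with $T_u\le y$. On either set, $e_u(w,T_u)\ge|u-F(y|w)|$. Hence
$$a^2\le2\int_0^1e_u(w,T_u)\,du.$$
Take the supremum over $y$ and then the expectation over $W$. ∎

### Proof of Theorem 3

It suffices to obtain the bound $6\epsilon$. Let $n_0$ be the sample size in Theorem 2 with $\delta=\epsilon$. Choose an integer $J\ge3$, polynomial in $d$, $\Lambda$ and $1/\epsilon$, such that
$$(2+2\Lambda\log J)/J\le\epsilon/n_0.$$
Divide $[0,1]$ into $J$ equal bins with midpoints $v_j$. By Assumption 2(i), $V$ is uniform.

*Part 1. An observed control variable.* Sort $2Jn_0$ observations into bins by $V$. Apply the estimator of Theorem 2 to the first $n_0$ observations in each bin, and use the result as $\hat\theta(\cdot,v)$ on that bin. Use zero if the bin has fewer observations. For a given bin this has probability at most $e^{-n_0/4}\le\epsilon$.

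Let $\rho_j$ be the supremum of the total variation distance between $\mathcal L(w,v)$ and $\mathcal L(w,v_j)$ over $w\in\mathcal W$ and $v$ in bin $j$. Bound the two end bins by one, and apply Assumption 2(iii) to the others. This gives $\sum_j\rho_j\le2+2\Lambda\log J$.

Within bin $j$, compare the true distribution of $(W,Y^*)$ with the one that has the same law of $W$ and conditional law $\mathcal L(W,v_j)$. The latter satisfies Assumption 1. Samples of size $n_0$ from the two are within $n_0\rho_j$ in total variation. Replacing $\mathcal L(W,v_j)$ by $\mathcal L(W,V)$ changes every rank error by at most $\rho_j$.

The expected supremum over $\tau$ of the risk in bin $j$ is therefore at most $3\epsilon+(n_0+1)\rho_j$. Averaging over the bins gives at most $5\epsilon$.

*Part 2. An estimated control variable.* On a separate sample, apply Theorem 2 to $(Z,R^+)$ and to $(Z,(-R)^+)$. Because $F_{R|Z}$ is continuous, the two estimated distribution functions together estimate it on the whole line. For any $\eta>0$, this gives $\hat V\in[0,1]$ with mean absolute error at most $\eta^2$, at a cost polynomial in $d/\eta$.

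The variables $\hat V$ and $V$ fall in different bins only if $|\hat V-V|>\eta$ or $V$ is within $\eta$ of a bin boundary. This has probability at most $(2J+1)\eta$. Choose $\eta=\epsilon/(2Jn_0(2J+1))$. With probability at least $1-\epsilon$, sorting by $\hat V$ then reproduces the estimator of Part 1 exactly. Rank errors are at most one, so the result follows. ∎

### Proof of Theorem 4

The construction hides a direction in a family of parallel slabs, as in Diakonikolas, Kane and Stewart (2017) and Bruna, Regev, Song and Tang (2021). The counting step is the pairwise correlation argument of Feldman, Grigorescu, Reyzin, Vempala and Xiao (2017).

*Part 1. The models.* Group the coordinates of $X\in[0,1]^N$ into $N/2$ pairs. Let $S$ range over the unions of $N/4$ pairs. There are at least $2^{N/4}$ such sets, and $|S\setminus S'|\ge2$ whenever $S\ne S'$.

Put $\gamma=2^{-\sqrt N}<1/4$ and $z_S=\sum_{i\in S}(X_i-\frac12)$. Define
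$$f(z)=\frac{1\{\operatorname{dist}(z,\mathbb Z)\in[\gamma,2\gamma]\}}{2\gamma},\qquad g(z)=\frac{\operatorname{sign}(z)\,1\{|z|\in[\gamma,2\gamma]\}}{2\gamma}.$$
In model $S$, let $X$ have density $f(z_S)$. This is a density because $z_S$ is uniform modulo one under Lebesgue measure. Let $W$ list the monomials in $X$ of degree at most two, and let
$$Y^*=-z_S/2+z_S^2\,\varepsilon,$$
where $\varepsilon$ is an independent fair sign. This is an instance of Example 1.

On the support, $p=1$ if $z_S\in[\gamma,2\gamma]$ and $p=0$ if $z_S\in[-2\gamma,-\gamma]$. Elsewhere $|z_S|>1/2$, so $p=1/2$.

The support of $z_S$ consists of $N$ intervals of equal length. Under Lebesgue measure $z_S$ has a symmetric unimodal density, so the two intervals nearest zero are the heaviest. Hence $P(p(W)=0)\ge1/N$.

*Part 2. Correlations.* Under the reference law $P_0$, let $X$ be uniform and let $c$ be an independent fair bit. In model $S$, the density of $(X,c)$ relative to $P_0$ is $1+\xi_S$, where
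$$\xi_S=f(z_S)-1+(2c-1)g(z_S).$$
Since $|g|\le f\le1/(2\gamma)$ and $E_0f(z_S)=1$, we have $E_0\xi_S^2\le1/\gamma$.

Let $S\ne S'$. Integrating out one coordinate in $S\setminus S'$ shows that $f(z_S)$ and $f(z_{S'})$ are uncorrelated. Therefore
$$E_0[\xi_S\xi_{S'}]=E_0[g(z_S)g(z_{S'})].$$
The sum of two coordinates in $S\setminus S'$ has a 1-Lipschitz density, and $\int g=0$. Given all other coordinates, the conditional mean of $g(z_S)$ is thus at most $\int|z\,g(z)|\,dz\le2\gamma$ in absolute value. Since $E_0|g(z_{S'})|\le1$, we get $|E_0[\xi_S\xi_{S'}]|\le2\gamma$.

*Part 3. Counting.* Say that a query $\varphi$ *exposes* $S$ if $|E_0[\varphi\,\xi_S]|>\eta$. If it exposes $r$ sets, the Cauchy–Schwarz inequality gives
$$r^2\eta^2\le r/\gamma+2\gamma r^2.$$
As $\eta^2=4\gamma$, it follows that $r\le1/(2\gamma^2)$.

Answer each query by its expectation under $P_0$ whenever that answer is valid, and by its true expectation otherwise. Fix the algorithm's coins, and consider the run in which every answer comes from $P_0$. Let $\mathcal D$ be its output, and append the query $(1-2c)1\{W\in\mathcal D\}$.

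If none of these at most $Q+1$ queries exposes $S$, the algorithm also returns $\mathcal D$ in model $S$. In that model the appended query has expectation at most $\eta$. A set with the two properties in the theorem would give an expectation of at least $P(W\in\mathcal D)/2>\eta$, so the algorithm fails.

For fixed coins, the algorithm therefore succeeds for at most $(Q+1)/(2\gamma^2)$ sets $S$. Averaging over the coins and over the at least $2^{N/4}$ sets completes the proof. ∎
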